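\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\zo}{{\rm zo}}
\newcommand{\ab}{{\rm ab}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\bl}{{\bm{\ell}}}
\newcommand{\bd}{{\bm{d}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bp}{{\bm{p}}}
\newcommand{\bq}{{\bm{q}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bbE}{{\mathbb{E}}}

\title{Limits of Independent Optimization for Threshold Labeling\\
of Ordinal Regression Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ordinal regression with $K$ classes, a threshold method predicts a label by
comparing a learned real value with $K-1$ thresholds.
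Yamasaki and Tanaka showed that, for a convex task loss, the thresholds that
minimize the empirical task risk can be optimized independently of each other.
In this study, we ask how far independent optimization reaches beyond convex
losses when it may be run on an arbitrary surrogate loss.
For every V-shaped task loss, we give a surrogate whose output has at most twice
the optimal empirical task risk, for all $K$ and all data.
We prove that the factor 2 is best possible: for the zero-one loss and for
truncated losses, no surrogate does better.
For the zero-one loss and large $K$, the factor $2-\varepsilon$ is not reached by a
random surrogate, or by the best of exponentially many surrogates that each have
a finite factor.
We also find the optimal factor for every V-shaped metric loss; it is
$2^{1-\alpha}$ for $|k-l|^\alpha$ with $0<\alpha\le1$.
Among losses that penalize every error, the factor is 1 exactly for those that
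become convex when the labels are re-spaced.
All lower bounds are unconditional.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}
\emph{Ordinal regression} (\emph{OR}) is the prediction of a label from an ordered
set $[K]:=\{1,\ldots,K\}$, such as an age or a rating.
Predictions are evaluated by a \emph{task loss}.
The order of the labels usually enters through the requirement that this loss be
\emph{V-shaped}, which means that moving a prediction away from the truth never
lowers the loss \citep{lin2012}.
Convex losses are only a part of this class.
The zero-one loss, truncated losses, and $|k-l|^\alpha$ with $0<\alpha<1$ are all
V-shaped and non-convex.

\emph{Threshold methods} learn a \emph{one-dimensional transformation} (\emph{1DT})
of the explanatory variable and cut its range at $K-1$ thresholds.
\citet{yamasaki2023} advocated choosing the thresholds that minimize the empirical
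task risk, which the dynamic program of \citet{lin2006} does for any loss.
\citet{yamasaki2024} replaced the dynamic program with the \emph{independent
optimization} (\emph{IO}) \emph{algorithm}, in which each threshold solves its own
two-class problem and can be given its own processor.
They proved that the output is optimal for convex losses.
For other losses, their guarantee applies only when the thresholds happen to come
out in order, and otherwise the output can be arbitrarily bad.

A user with a non-convex task loss is free, however, to run the IO algorithm on
some other loss, which we call a \emph{surrogate}.
The limit of the approach is therefore the best worst-case approximation ratio
that any surrogate provides.
We show that this ratio is at most 2 for every V-shaped task loss
(Theorem~\ref{thm:Two}).
We then prove a lower bound that holds for all surrogates
(Theorem~\ref{thm:Lower}).
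It shows that the constant 2 is sharp and gives the values in
Table~\ref{tab:Ratio}.
For the zero-one loss, we further show that neither randomization nor
exponentially many runs improve the constant as $K$ grows
(Theorem~\ref{thm:Many}).

\begin{table}[t]
\centering
\caption{Best approximation ratio of the IO algorithm over all surrogates ($K\ge3$).}
\label{tab:Ratio}
\begin{tabular}{lcl}
\toprule
Task loss $\ell(k,l)$ & Best ratio & An optimal surrogate\\
\midrule
Convex after re-spacing, e.g., $|\log(k/l)|$ & $1$ & $\ell$ itself\\
$|k-l|^\alpha$, $0<\alpha\le1$ & $2^{1-\alpha}$ & absolute loss\\
Zero-one loss & $2$ & absolute loss\\
$\min\{(k-l)^2,w^2\}$, $w\in\mathbb{N}$, $K\ge2w+1$ & $2$ & cumulative loss \eqref{eq:Cum}\\
\bottomrule
\end{tabular}
\end{table}

Minimizing the empirical task risk is an isotonic regression problem, and several
studies of that problem are close to ours.
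\citet{jordan2019} showed that optimizing each level separately is exact for all
losses built from an increasing identification function.
This essentially covers the first row of Table~\ref{tab:Ratio}.
\citet{yu2016} gave an exact correctness condition for a pool-adjacent-violators
algorithm, and \citet{finocchiaro2020} characterized the discrete losses that
have a one-dimensional convex embedding.
These results concern exactness and give no ratio when exactness fails.
The algorithms of \citet{bach2018} and \citet{lim2018} treat non-convex losses
but keep the levels coupled.
For the zero-one loss, the optimal risk is the distance of the label sequence to
monotonicity.
\citet{ailon2007} and \citet{ergun2008} estimated this distance within a factor
close to 2 from intervals in which inversions form a majority.
The zero-one case of Theorem~\ref{thm:Two} rests on the same idea.
To our knowledge, the guarantee for all V-shaped losses and the matching lower
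bounds are new.

Section~\ref{sec:Preparation} fixes the notation, and Section~\ref{sec:IO} recalls
the IO algorithm and defines its approximation ratio.
Sections~\ref{sec:Upper} and \ref{sec:Lower} prove the upper and lower bounds.
Section~\ref{sec:Example} gives one dataset on which all surrogates fail at once,
and Section~\ref{sec:Conclusion} states what remains open.
Appendix~\ref{sec:Rule} extends the lower bound 2 to thresholds that are chosen by
rules other than minimization.

\section{Preparation}
\label{sec:Preparation}
\subsection{Formulation of Optimal Threshold Labeling}
Let $K\ge3$.
Consider training data $(\bm{x}_i,y_i)_{i\in[n]}$ with $y_i\in[K]$, and a learned
1DT $\hat a$ that takes the distinct values $\hat a_1<\cdots<\hat a_N$ on them.
Let $\bp_j\in\mathbb{Z}_{\ge0}^K$ count the labels of the observations whose 1DT
value is $\hat a_j$.
Only these counts matter below, so we call any sequence $D=(\bp_1,\ldots,\bp_N)$
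of nonzero count vectors a \emph{dataset}.
If the 1DT values have no ties, then each $\bp_j$ is a unit vector $\be_l$.
We then write $D$ as a \emph{word}, namely the list of the labels in the order of
their 1DT values.
The word $W^T$ consists of $T$ copies of $W$.

The labelings produced by $K-1$ thresholds are exactly the non-decreasing maps
$g:[N]\to[K]$.
A task loss $\ell:[K]^2\to[0,+\infty)$ charges $\ell(k,l)$ for predicting $k$ when
the label is $l$.
With $\bl_k:=(\ell(k,l))_{l\in[K]}$, we put
\[
  \cost_D(g):=\sum_{j=1}^N\bl_{g(j)}\cdot\bp_j,
  \qquad
  \OPT(D):=\min_{g\text{ non-decreasing}}\cost_D(g).
\]
Thus $\cost_D(g)/n$ is the empirical task risk, and its minimizers are the optimal
threshold labelings.
We write $v(l)$ for the $l$-th entry of a vector $\bv$.
Inequalities between vectors are entrywise.

\subsection{Classes of Task Losses}
All task losses in this paper satisfy $\ell(l,l)=0$.
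A task loss is \emph{definite} if $\ell(k,l)>0$ whenever $k\ne l$.
It is \emph{V-shaped} if $k\mapsto\ell(k,l)$ is non-increasing for $k\le l$ and
non-decreasing for $k\ge l$.
A loss is \emph{convex} if $\bl_k-2\bl_{k+1}+\bl_{k+2}\ge\bm{0}$ for all
$k\in[K-2]$.
The absolute loss is $\ell_\ab(k,l):=|k-l|$, and the zero-one loss is
$\ell_\zo(k,l):=\min\{|k-l|,1\}$.

\section{Existing Independent Optimization (IO) Algorithm}
\label{sec:IO}
We describe the algorithm of \citet{yamasaki2024} when it is run on an arbitrary
function $s:[K]^2\to[0,+\infty)$, the \emph{surrogate}.
Their algorithm is the case $s=\ell$.
Define the \emph{score vectors} $\bv_1,\ldots,\bv_{K-1}$ by
$v_k(l):=s(k,l)-s(k+1,l)$.
Separately for each $k\in[K-1]$, the algorithm computes
\[
  R_{j,k}:=\sum_{i<j}\bv_k\cdot\bp_i\quad(j\in[N+1]),
  \qquad
  j_k:=\text{the smallest minimizer of }(R_{j,k})_{j\in[N+1]}.
\]
It places the $k$-th threshold above exactly $j_k-1$ of the values $\hat a_j$.
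The resulting labeling is
\[
  f(j):=1+\#\{k\in[K-1]:j_k\le j\}.
\]
Every list of $K-1$ vectors in $\mathbb{R}^K$ arises from some surrogate.
The surrogate is convex if and only if $\bv_1\ge\cdots\ge\bv_{K-1}$.
The labeling $f$ is always non-decreasing, and it does not change if the score
vectors are renumbered or multiplied by positive numbers.

We use two results of \citet[Theorems 1 and 2]{yamasaki2024}:
\begin{itemize}
\item[(F1)] If $s=\ell$ and $j_1\le\cdots\le j_{K-1}$, then $\cost_D(f)=\OPT(D)$.
\item[(F2)] If $s$ is convex, then $j_1\le\cdots\le j_{K-1}$ for every dataset.
\end{itemize}

The \emph{approximation ratio} $\rho(\ell,s)$ is the least $\rho\ge1$ such that
$\cost_D(f)\le\rho\OPT(D)$ for all datasets $D$, and it is $+\infty$ if there is no
such $\rho$.
Costs are always measured with $\ell$.
Our subject is
\[
  \rho^*(\ell):=\inf_s\rho(\ell,s).
\]
The choice $s=\ell$ can have infinite ratio.
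For $K=3$, $s=\ell=\ell_\zo$, $N=1$, and $\bp_1=(T,0,1)$, the algorithm predicts
the label 2 at cost $T+1$, whereas $\OPT(D)=1$.

\section{Upper Bounds with Convex Surrogates}
\label{sec:Upper}
Let $s$ be convex, and put $j_0:=1$ and $j_K:=N+1$.
By (F2), the labeling $f$ equals $m$ on $I_m:=\{j:j_{m-1}\le j<j_m\}$.
Since $j_{m-1}$ and $j_m$ are minimizers, one has
\begin{align}
  \sum_{j\in J}\bv_{m-1}\cdot\bp_j&\ge0
  \quad\text{for every initial segment $J$ of $I_m$ $(m\ge2)$},\label{eq:Init}\\
  \sum_{j\in J}\bv_m\cdot\bp_j&\le0
  \quad\text{for every final segment $J$ of $I_m$ $(m\le K-1)$}.\label{eq:Fin}
\end{align}
See also \citet[Proposition 3.2]{jordan2019}.

We now use the values of the task loss as scores, in place of its differences.
The corresponding surrogate is the \emph{cumulative loss}
\begin{equation}
\label{eq:Cum}
  s(k,l):=\sum_{m=\min\{k,l\}}^{\max\{k,l\}}\ell(m,l),
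  \qquad\text{for which}\qquad
  v_k(l)=\begin{cases}\ell(k,l)&(l>k),\\-\ell(k+1,l)&(l\le k).\end{cases}
\end{equation}
The scores are read directly from $\ell$, so the algorithm keeps its running time
and its parallelization.
\begin{theorem}
\label{thm:Two}
For every V-shaped task loss $\ell$, the cumulative loss $s$ is convex and
satisfies $\rho(\ell,s)\le2$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Two}]
Fix $l$.
The score $v_k(l)$ is non-negative and non-increasing for $k<l$, and it is
non-positive and non-increasing for $k\ge l$.
Hence $s$ is convex.
We claim that
\begin{equation}
\label{eq:Point}
  2\bl_k-\bl_m\ge\bv_{m-1}\quad(k<m),
  \qquad
  2\bl_k-\bl_m\ge-\bv_m\quad(k>m).
\end{equation}
At an entry $l<m$, the first inequality reads $2\ell(k,l)\ge0$.
At an entry $l\ge m$, it reads $2\ell(k,l)\ge\ell(m-1,l)+\ell(m,l)$, which holds
because $k\le m-1<m\le l$.
At an entry $l>m$, the second inequality reads $2\ell(k,l)\ge0$.
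At an entry $l\le m$, it reads $2\ell(k,l)\ge\ell(m,l)+\ell(m+1,l)$, which holds
because $l\le m<m+1\le k$.

Let $g$ be an optimal labeling.
As $g$ is non-decreasing, $J^-:=\{j\in I_m:g(j)<m\}$ is an initial segment of $I_m$,
and $J^+:=\{j\in I_m:g(j)>m\}$ is a final segment.
We drop the non-negative terms with $g(j)=m$ and apply \eqref{eq:Point},
\eqref{eq:Init}, and \eqref{eq:Fin}:
\[
  \sum_{j\in I_m}(2\bl_{g(j)}-\bl_m)\cdot\bp_j
  \ge\sum_{j\in J^-}\bv_{m-1}\cdot\bp_j-\sum_{j\in J^+}\bv_m\cdot\bp_j\ge0.
\]
Summation over $m$ gives $2\OPT(D)-\cost_D(f)\ge0$.
\end{proof}

Some losses admit a smaller ratio.
We call a surrogate \emph{oriented} if
\begin{equation}
\label{eq:Orient}
  v_k(l)>0\quad(l>k),\qquad v_k(l)<0\quad(l\le k).
\end{equation}
Lemma~\ref{lem:Orient} below shows that, for definite losses, nothing is lost by
this restriction.
The ratio of a convex oriented surrogate is determined by mixtures of two labels:
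\begin{theorem}
\label{thm:Exact}
Let $\ell$ be definite and V-shaped, and let $s$ be convex and oriented.
For labels $a\le m<b$, put $\bq_{a,m,b}:=v_m(b)\be_a+|v_m(a)|\be_b$.
Then
\begin{equation}
\label{eq:Exact}
  \rho(\ell,s)=\max_{a\le m<b}
  \frac{\max\{\bl_m\cdot\bq_{a,m,b},\ \bl_{m+1}\cdot\bq_{a,m,b}\}}
       {\min_{k\in[K]}\bl_k\cdot\bq_{a,m,b}}.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Exact}]
Denote the right-hand side by $r$, and note that $1\le r<+\infty$.
We first show that $\rho(\ell,s)\le r$.
Let $g$ be an optimal labeling, and fix $m\in[K-1]$.

For $k\le m$, put $\bw:=r\bl_k-\bl_{m+1}$ and $\lambda_k:=\min_{b>m}w(b)/v_m(b)$.
The V-shape gives $\lambda_1\ge\cdots\ge\lambda_m\ge0$.
If $b$ attains the minimum and $a\le m$, then the definition of $r$ gives
\[
  0\le\bw\cdot\bq_{a,m,b}=v_m(b)\{w(a)-\lambda_kv_m(a)\}.
\]
Thus $r\bl_k-\bl_{m+1}\ge\lambda_k\bv_m$ in all entries.
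On the initial segment $J:=\{j\in I_{m+1}:g(j)\le m\}$, the weights $\lambda_{g(j)}$
are non-negative and non-increasing.
They are therefore a non-negative combination of indicators of initial segments,
and \eqref{eq:Init} yields
\[
  \sum_{j\in J}(r\bl_{g(j)}-\bl_{f(j)})\cdot\bp_j
  \ge\sum_{j\in J}\lambda_{g(j)}\,\bv_m\cdot\bp_j\ge0.
\]
For $k>m$, put $\bw:=r\bl_k-\bl_m$ and $\mu_k:=\min_{a\le m}w(a)/|v_m(a)|$.
Then $0\le\mu_{m+1}\le\cdots\le\mu_K$.
If $a$ attains the minimum and $b>m$, then
$0\le\bw\cdot\bq_{a,m,b}=|v_m(a)|\{w(b)+\mu_kv_m(b)\}$.
Thus $r\bl_k-\bl_m\ge-\mu_k\bv_m$.
By \eqref{eq:Fin}, the sum of $(r\bl_{g(j)}-\bl_{f(j)})\cdot\bp_j$ over the final
segment $\{j\in I_m:g(j)>m\}$ is also non-negative.
As $m$ varies, these two kinds of segments partition $\{j:g(j)\ne f(j)\}$.
Since $r\ge1$, we obtain $\cost_D(f)\le r\OPT(D)$.

For the converse, let $\bq=\bq_{a,m,b}$ and $\delta>0$, and note that
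$\bv_m\cdot\bq=0$.
By convexity and \eqref{eq:Orient}, the vector $\bp:=\bq+\delta\be_m$ satisfies
$\bv_k\cdot\bp>0$ for $k<m$ and $\bv_k\cdot\bp<0$ for $k\ge m$.
These strict inequalities persist when $\bp$ is approximated by non-negative
rational vectors and scaled to integers.
On the resulting datasets with $N=1$, the algorithm predicts $m$.
In the same way, $\bq+\delta\be_{m+1}$ leads to the prediction $m+1$.
Letting $\delta\to0$ gives $\rho(\ell,s)\ge r$.
\end{proof}

The vector $\bq_{a,m,b}$ is linear in $\bv_m$, and \eqref{eq:Orient} can be
normalized to $v_k(l)\ge1$ or $v_k(l)\le-1$.
For a given $r$, the existence of a convex oriented surrogate with ratio at most
$r$ is thus a linear feasibility problem with $O(K^4)$ constraints.

\section{Lower Bounds for Arbitrary Surrogates}
\label{sec:Lower}
In this section the surrogate need not be convex, so the thresholds may come out
in any order.
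The datasets that we construct here are words, and hence have no tied 1DT values.
We start by showing that a finite ratio fixes the signs of the scores.
A \emph{random surrogate} is one drawn independently of the data.
\begin{lemma}
\label{lem:Orient}
Let $\ell$ be definite.
Suppose that a fixed or random surrogate satisfies
$\bbE[\cost_D(f)]\le\rho\OPT(D)$ for all words $D$, where $\rho<+\infty$.
Then, with probability 1, its score vectors can be renumbered so that
\eqref{eq:Orient} holds.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Orient}]
There are countably many non-decreasing words, and each has $\OPT(D)=0$.
With probability 1, the algorithm therefore makes no error on any of them.
Put $S_l:=\{k:v_k(l)\ge0\}$.
On the one-letter word $l$, we have $j_k=1$ exactly for $k\in S_l$, and so
$|S_l|=l-1$.
On the word $l\,(l+1)^T$, there must again be $l-1$ indices $k$ with $j_k=1$.
Each of them lies in $S_l$ and satisfies $v_k(l)+Tv_k(l+1)\ge0$.
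This inequality thus holds for all $k\in S_l$ and all $T$, which gives
$S_l\subset S_{l+1}$.
After renumbering, $S_l=[l-1]$ for all $l$.

It remains to exclude the event that $v_k(l)=0$ for some $k<l$.
On this event, the word $l^T\,1$ gives $j_k=N+1$, and also $j_{k'}=N+1$ for all
$k'\ge l$.
Every prediction is then below $l$, and the cost is at least
$T\min_{m<l}\ell(m,l)$.
On the other hand, $\OPT(D)\le\ell(l,1)$.
Letting $T\to\infty$ shows that the event has probability 0.
\end{proof}

\subsection{Lower Bound for a Single Surrogate}
For a definite loss, define
\[
  \gamma(\ell):=\sup\biggl\{
  \frac{\bl_m\cdot\bp}{\max\{\bl_a\cdot\bp,\ \bl_b\cdot\bp\}}
  \;:\;a\le m\le b,\ a<b,\ \bp\in[0,+\infty)^K\setminus\{\bm{0}\}\biggr\}\ge1.
\]
This is the largest factor by which a prediction can be worse than both of two
predictions that enclose it.
The next proof forces the IO algorithm to make that prediction, by surrounding
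the data with observations that cost the competing labeling nothing.
\begin{theorem}
\label{thm:Lower}
For every definite task loss $\ell$ and every surrogate $s$, one has
$\rho(\ell,s)\ge\gamma(\ell)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Lower}]
We may assume that $\rho(\ell,s)<+\infty$ and, by Lemma~\ref{lem:Orient}, that $s$
is oriented.
Fix $a\le m\le b$ and $\bp$ as in the definition of $\gamma(\ell)$.
By continuity and scaling, it suffices to treat integer $\bp$.
Let $W$ be a word with label counts $\bp$, and let $P$ be its length.
For labels $a'\le b'$ and $T\ge3$, consider
\[
  D_{a',b'}:=(a')^U\,W^T\,(b')^U,
\]
where $U$ is sufficiently large in terms of $s$, $W$, and $T$.

If $k<a'$, then $v_k(a')$ and $v_k(b')$ are positive, and so $j_k=1$.
If $k\ge b'$, then both are negative, and so $j_k=N+1$.
If $a'\le k<b'$, then $v_k(a')<0<v_k(b')$, and so $U+1\le j_k\le U+TP+1$.
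Within this range of indices, $R_{j+P,k}-R_{j,k}=\bv_k\cdot\bp$.
Hence $j_k\le U+P$ if $\bv_k\cdot\bp\ge0$, and $j_k>U+(T-1)P+1$ otherwise.
It follows that all letters of the $T-2$ inner copies of $W$ receive the label
\[
  F(a',b'):=a'+\#\{k:a'\le k<b',\ \bv_k\cdot\bp\ge0\}.
\]

Now move $(a',b')$ along the path
\[
  (a,a),\ (a,a+1),\ \ldots,\ (a,b),\ (a+1,b),\ \ldots,\ (b,b).
\]
The value of $F$ starts at $a$, ends at $b$, and increases by 0 or 1 at each step.
Some pair on the path therefore has $F(a',b')=m$, and this pair satisfies $a'=a$
or $b'=b$.
Label the two outer parts of $D_{a',b'}$ correctly, and label all of $W^T$ with $a$
in the first case and with $b$ in the second.
This labeling is non-decreasing, so that
\[
  (T-2)\,\bl_m\cdot\bp\le\cost_{D_{a',b'}}(f)
  \le\rho(\ell,s)\,T\max\{\bl_a\cdot\bp,\ \bl_b\cdot\bp\}.
\]
Letting $T\to\infty$ completes the proof.
\end{proof}

Combining this bound with Section~\ref{sec:Upper}, we obtain the best ratio within
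a factor 2 for all definite losses, and exactly for two broad classes:
\begin{corollary}
\label{cor:Tight}
Let $\ell$ be a definite task loss.
\begin{itemize}
\item[(a)] One has $\gamma(\ell)\le\rho^*(\ell)\le2\gamma(\ell)$.
\item[(b)] If $\ell$ is V-shaped, and some $a<m<b$ satisfy $\ell(m,a)=\ell(b,a)$ and
$\ell(m,b)=\ell(a,b)$, then $\rho^*(\ell)=2$.
\item[(c)] If $\ell$ is V-shaped and is a metric on $[K]$, then
\[
  \rho^*(\ell)=\rho(\ell,\ell_\ab)
  =\max_{a\le m\le b,\ a<b}\frac{\ell(m,a)+\ell(m,b)}{\ell(a,b)}.
\]
\end{itemize}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:Tight}]
(a) The lower bound is Theorem~\ref{thm:Lower}.
Let $\bar\ell(k,l)$ be the maximum of $\ell(m,l)$ over all $m$ between $l$ and $k$,
endpoints included.
This loss is V-shaped, and taking $\bp=\be_l$ in the definition of $\gamma(\ell)$
gives $\ell\le\bar\ell\le\gamma(\ell)\ell$.
Theorem~\ref{thm:Two} applied to $\bar\ell$ gives the upper bound.

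(b) The vector $\bp=\ell(a,b)\be_a+\ell(b,a)\be_b$ satisfies
$\bl_m\cdot\bp=2\,\bl_a\cdot\bp=2\,\bl_b\cdot\bp$.
Hence $\gamma(\ell)\ge2$, and Theorems~\ref{thm:Two} and \ref{thm:Lower} apply.

(c) For $s=\ell_\ab$ one has $\bq_{a,m,b}=\be_a+\be_b$.
By the triangle inequality, the denominator in \eqref{eq:Exact} equals $\ell(a,b)$.
Thus $\rho(\ell,\ell_\ab)$ is the stated maximum.
The choice $\bp=\be_a+\be_b$ shows that $\gamma(\ell)$ is at least this maximum.
\end{proof}

Part (b) covers $\ell_\zo$, and more generally every definite V-shaped loss that is
constant on $\{|k-l|\ge w\}$ for some $w\in\mathbb{N}$ with $K\ge2w+1$.
Part (c) says that one run with the absolute loss has the best possible guarantee
for all V-shaped metric losses simultaneously.
For $|k-l|^\alpha$ with $0<\alpha\le1$, concavity shows that the maximum is
$2^{1-\alpha}$, attained at three consecutive labels.

The case of ratio 1 shows exactly how much the convexity assumption of
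\citet{yamasaki2024} can be weakened.
The implication from (iv) to (i) below is essentially that of \citet{jordan2019}.
\begin{corollary}
\label{cor:One}
For a definite task loss $\ell$, the following are equivalent:
(i) $\rho(\ell,\ell)=1$;
(ii) $\rho^*(\ell)=1$;
(iii) $\gamma(\ell)=1$;
(iv) there are $z_1<\cdots<z_K$ such that $\{\ell(k+1,l)-\ell(k,l)\}/(z_{k+1}-z_k)$
is non-decreasing in $k$ for every $l$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:One}]
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:Lower}.
Assume (iii), and put $\bd_k:=\bl_k-\bl_{k+1}$.
For $k\in[K-2]$, every probability vector $\bp$ satisfies
$\min\{-\bd_k\cdot\bp,\ \bd_{k+1}\cdot\bp\}\le0$.
By the minimax theorem, some $\theta_k\in[0,1]$ satisfies
$(1-\theta_k)\bd_{k+1}\le\theta_k\bd_k$.
Since $d_k(k)<0<d_{k+1}(k+2)$, we have $0<\theta_k<1$.
Define the gaps $\delta_k=z_{k+1}-z_k$ by $\delta_1:=1$ and
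$\delta_{k+1}:=\delta_k\theta_k/(1-\theta_k)$.
Then $\bd_{k+1}/\delta_{k+1}\le\bd_k/\delta_k$, which is (iv).

Assume (iv).
The vectors $\bd_k/(z_{k+1}-z_k)$ are the score vectors of a convex surrogate, and
they produce the same indices $j_k$ as $s=\ell$.
These indices are ordered by (F2), and (F1) gives (i).
\end{proof}

\subsection{Lower Bound for Random Surrogates and Many Runs}
The word in the proof of Theorem~\ref{thm:Lower} depends on the surrogate.
One might hope to escape it by drawing the surrogate at random, or by running many
surrogates in parallel and keeping the best output.
We show that both attempts fail for the zero-one loss.
The proof applies Ramsey's theorem to rounded probabilities, a device used for
monotonicity testing by \citet{fischer2004}, and then the minimax argument of
\citet{yao1977}.
\begin{theorem}
\label{thm:Many}
Let $\ell=\ell_\zo$ and $\varepsilon\in(0,1)$.
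There are $c>0$ and $K_0$, depending only on $\varepsilon$, with the following
property.
For every $K\ge K_0$, there is a distribution of words $D$ of length at most $K$
such that every oriented surrogate satisfies
\begin{equation}
\label{eq:Many}
  \Pr\nolimits_D\bigl[\cost_D(f)\le(2-\varepsilon)\OPT(D)\bigr]\le e^{-cK}.
\end{equation}
Consequently, the following hold for $K\ge K_0$.
\begin{itemize}
\item[(a)] For any list of fewer than $e^{cK}$ surrogates, each of which is oriented
or has finite ratio, there is one word $D$ on which all of them have cost greater
than $(2-\varepsilon)\OPT(D)$.
\item[(b)] If an arbitrary random surrogate satisfies
$\bbE[\cost_D(f)]\le\rho\OPT(D)$ for all words $D$, then
$\rho\ge(2-\varepsilon)(1-e^{-cK})$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Many}]
Put $L:=\lceil6/\varepsilon\rceil$ and
$Z(D,s):=\cost_D(f)-(2-\varepsilon)\OPT(D)$.

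\emph{Step 1: a homogeneous set of labels.}
Consider any random oriented surrogate on the label set $[K_0]$.
For $x,y\in[L]$, write each $(x+y+1)$-element subset of $[K_0]$ as
$A\cup\{k\}\cup B$, where $|A|=x$, $|B|=y$, and $\max A<k<\min B$.
Let $E(A,k,B)$ be the event $\sum_{l\in A\cup B}v_k(l)\ge0$.
Color the subset by the probability of this event, rounded down to a multiple
of $1/L$.
This defines $L^2$ colorings, each with at most $L+1$ colors.

The theorem of \citet{ramsey1930} states that, for any $t$, $u$, and number of
colors, every coloring of the $t$-element subsets of a sufficiently large set is
constant on the $t$-element subsets of some $u$-element set.
We apply it to the $L^2$ colorings in turn.
If $K_0\ge4L$ is large enough in terms of $L$ alone, we obtain labels
\[
  w_1<k_1<w_2<k_2<\cdots<w_{2L}<k_{2L}
\]
and numbers $\pi_{x,y}$ such that
\begin{equation}
\label{eq:Hom}
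  \pi_{|A|,|B|}\le\Pr[E(A,k,B)]\le\pi_{|A|,|B|}+1/L
\end{equation}
whenever $A$, $k$, and $B$ are as above and are taken from these labels.

\emph{Step 2: two families of words.}
For $x,y\in[L]$, define
\[
  D^+_y:=w_{L+y}\,w_{L+y-1}\cdots w_{L+1}\ \,w_1w_2\cdots w_L,
  \qquad
  D^-_x:=w_{L+1}w_{L+2}\cdots w_{2L}\ \,w_xw_{x-1}\cdots w_1.
\]
Fitting the increasing parts shows that $\OPT(D^+_y)\le y$ and $\OPT(D^-_x)\le x$.
Every non-decreasing labeling makes at least $y-1$ errors on the decreasing part
of $D^+_y$, and at least $x-1$ errors on that of $D^-_x$.
We now count the errors of $f$ on the increasing parts.

In $D^+_y$, consider the position $j=y+x$ with $x\in[L]$, whose label is $w_x$.
Every $k<w_x$ has positive scores from position $j$ onward, and so $j_k\le j$.
For $k=k_x$, the scores are positive on the first $y$ letters, negative on the
next $x$ letters, and positive afterward.
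If the first $x+y$ scores have a non-negative sum, then $j_k=1$, and hence
$f(j)>w_x$.
By \eqref{eq:Hom}, this happens with probability at least $\pi_{x,y}$.

In $D^-_x$, consider the position $j=L-y+1$ with $y\in[L]$, whose label is $w_{L+j}$.
Every $k\ge w_{L+j}$ has negative scores up to position $j$, and so $j_k>j$.
For $k=k_{L+j-1}$, the scores are negative before position $j$, positive on the
$y$ letters starting at $j$, and negative on the last $x$ letters.
If the last $x+y$ scores have a negative sum, then $j_k>j$, and hence
$f(j)<w_{L+j}$.
By \eqref{eq:Hom}, this happens with probability at least $1-\pi_{x,y}-1/L$.

When we add the expected costs of the $2L$ words, the numbers $\pi_{x,y}$ cancel.
The total is at least
\[
  \sum_{y=1}^L(y-1)+\sum_{x=1}^L(x-1)+L^2(1-1/L)=2L(L-1).
\]
The optimal costs add up to at most $L(L+1)$.
The values $\bbE[Z(D,s)]$ of the $2L$ words therefore add up to at least
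$\varepsilon L^2-4L\ge2L$, and one of them is at least 1.

\emph{Step 3: a distribution that is hard for every surrogate.}
There are finitely many words of length at most $2L$ over $[K_0]$.
On them, the oriented surrogates induce only finitely many functions $Z(\cdot,s)$.
By Step 2, every mixture of these functions is at least 1 at some word.
The minimax theorem gives a distribution $\nu$ on these words such that
$\bbE_{D\sim\nu}[Z(D,s)]\ge1$ for every oriented surrogate $s$ on $[K_0]$.
Moreover, $|Z(D,s)|\le2L$, because $0\le\OPT(D)\le\cost_D(f)\le2L$.

\emph{Step 4: amplification.}
Let $r:=\lfloor K/K_0\rfloor\ge K/(2K_0)$.
Draw $D_1,\ldots,D_r$ independently from $\nu$, add $(i-1)K_0$ to the labels of
$D_i$, and concatenate these $r$ blocks into a word $D$.
Its length is at most $2Lr\le K$.
Concatenating optimal labelings shows that $\OPT(D)\le\sum_i\OPT(D_i)$.

Fix an oriented surrogate on $[K]$, and consider block $i$.
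A threshold with $k\le(i-1)K_0$ has positive scores on this block and on all later
ones, so it lies before the block.
A threshold with $k\ge iK_0$ has negative scores on this block and on all earlier
ones, so it lies after the block.
Every other threshold has negative scores on the earlier blocks and positive
scores on the later ones, so it lies where it would on block $i$ alone.
The cost on block $i$ is thus the cost on $D_i$ of a fixed oriented surrogate
$s_i$ on $[K_0]$, obtained by restriction and shifting.
Hence
\[
  \cost_D(f)-(2-\varepsilon)\OPT(D)\ge\sum_{i=1}^rZ(D_i,s_i).
\]
The summands are independent, lie in $[-2L,2L]$, and have means at least 1.
By the inequality of \citet{hoeffding1963}, their sum is non-positive with
probability at most $\exp(-r/(8L^2))$.
This proves \eqref{eq:Many} with $c:=1/(16L^2K_0)$.

Statement (a) follows from Lemma~\ref{lem:Orient}, \eqref{eq:Many}, and the union
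bound.
For (b), Lemma~\ref{lem:Orient} lets us assume that the random surrogate is
oriented.
Averaging \eqref{eq:Many} over it gives a word $D$ on which
$\cost_D(f)>(2-\varepsilon)\OPT(D)$ with probability at least $1-e^{-cK}$.
The expected cost on this word is positive, so $\OPT(D)>0$, and the bound on
$\rho$ follows.
\end{proof}

\section{Example}
\label{sec:Example}
A last possibility is to choose the surrogate after seeing the data.
The following example shows that even an unlimited search of this kind loses a
constant factor, which tends to $5/4$.
\begin{theorem}
\label{thm:Example}
Let $\ell=\ell_\zo$ and $K=3r$ with $r\in\mathbb{N}$.
There is a word $D$ of length $7r$ such that $\OPT(D)\le4r$, while
$\cost_D(f)\ge5r-3$ for every surrogate.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Example}]
For $i\in[3]$, let $W_i$ list the labels $(i-1)r+1,\ldots,ir$ in increasing order.
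Put
\[
  D:=W_2\,\underline{W_1}\,W_3\,\underline{W_2}\,W_1\,\underline{W_3}\,W_2.
\]
The underlined parts can be fitted without error, so $\OPT(D)\le4r$.

Any $3r$ consecutive letters contain each label once.
Hence $R_{j+3r,k}-R_{j,k}=\sum_lv_k(l)$ for $1\le j\le4r+1$.
If this sum is non-negative, then $j_k\le3r$, and otherwise $j_k\ge4r+2$.
Thus $f$ is constant on the middle copy of $W_2$, and it is correct on at most one
letter there.

The other correctly labeled letters form a non-decreasing subsequence.
No copy of $W_1$ precedes the first $W_2$, and no copy of $W_3$ follows the last
$W_2$.
The subsequence therefore uses labels from at most two of $W_1,W_2,W_3$, and it has
at most $2r$ distinct values.
Equal consecutive terms of it are at least $3r$ positions apart in $D$, so there
are at most two such pairs.
In total, $f$ is correct on at most $2r+3$ of the $7r$ letters.
\end{proof}

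\section{Conclusion}
\label{sec:Conclusion}
We showed that the worst-case price of optimizing thresholds independently, over
the class of V-shaped task losses, is exactly a factor 2
(Theorems~\ref{thm:Two} and \ref{thm:Lower}).
For the zero-one loss and large $K$, this factor persists under randomization and
under exponentially many runs (Theorem~\ref{thm:Many}).
The absolute loss is an optimal surrogate for all V-shaped metric losses
(Corollary~\ref{cor:Tight}), and for definite losses the convexity condition of
\citet{yamasaki2024} is necessary up to a re-spacing of the labels
(Corollary~\ref{cor:One}).

These bounds concern independent optimization and do not restrict parallel
algorithms whose processors exchange information.
Three quantitative questions remain open.
For a general definite V-shaped loss, we only locate $\rho^*(\ell)$ between
$\gamma(\ell)$ and the best value of \eqref{eq:Exact}.
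The constants $K_0$ and $1/c$ in Theorem~\ref{thm:Many} come from Ramsey's theorem
and are very large.
For the zero-one loss and a surrogate chosen after seeing the data, we only know
that the worst-case ratio over all $K$ lies in $[5/4,2]$.

\appendix
\section{Further Lower Bound for Arbitrary Decision Rules}
\label{sec:Rule}
The IO algorithm chooses $j_k$ by minimizing $(R_{j,k})_{j\in[N+1]}$.
For the zero-one loss, the factor 2 remains when each threshold may process these
numbers in any deterministic way.
We assume integer scores here, since a single real number could otherwise encode
a whole count vector.
Unlike those of Section~\ref{sec:Lower}, the datasets in the proof have tied 1DT
values.
\begin{theorem}
\label{thm:Rule}
Let $\ell=\ell_\zo$ and $\bv_1,\ldots,\bv_{K-1}\in\mathbb{Z}^K$.
Suppose that, for each $k$, the index $j_k\in[N+1]$ is an arbitrary function of
$(R_{j,k})_{j\in[N+1]}$ and $(\|\bp_j\|_1)_{j\in[N]}$.
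If $\cost_D(f)\le\rho\OPT(D)$ for all datasets $D$, then $\rho\ge2$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Rule}]
Assume that $\rho<2$, and fix $\eta\in(0,1/3)$ with $1-\eta>\rho(1+\eta)/2$.
We use datasets with $N=1$ whose count vector $\bp$ is supported on $\{1,2,K\}$ and
has total $n$.
The prediction is $F(\bp)=1+\sum_k\beta_k$, where $\beta_k\in\{0,1\}$ depends only
on $\bv_k\cdot\bp$ and $n$.
Call a label \emph{rare} if its count is at most $\eta n$.
If one of $1,2,K$ is rare, then $\OPT(D)\le(1+\eta)n/2$, whereas predicting a rare
label costs at least $(1-\eta)n$.
Therefore,
\begin{equation}
\label{eq:Rare}
  \text{if one of the labels $1,2,K$ is rare, then $F(\bp)$ is not rare.}
\end{equation}
The vectors that are supported on $\{1,2,K\}$ and whose entries sum to zero form a
plane.
For each $k$, choose a nonzero integer vector $\bu_k$ in this plane with
$\bv_k\cdot\bu_k=0$.

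Suppose first that all $\bu_k$ are parallel.
One of $\pm\bu_1$, say $\bu$, has exactly one negative entry, say $u(m)$.
The count vectors $\bp:=|u(m)|\be_m$ and $\bp+\bu$ have the same total and the same
inner product with every $\bv_k$.
Hence $F(\bp)=F(\bp+\bu)$.
However, \eqref{eq:Rare} gives $F(\bp)=m$ and $F(\bp+\bu)\ne m$, a contradiction.

Suppose next that two of the $\bu_k$ span the plane.
Then some fixed sequence of steps of the form $\pm\bu_k$ adds up to
$d(\be_K-\be_1)$ with $d\in\mathbb{N}$.
Let $B\in\mathbb{N}$ bound the absolute entries of all its partial sums, and take
$n\ge2B/\eta$.
While the label 2 is rare, \eqref{eq:Rare} gives $F\in\{1,K\}$, so all $\beta_k$
are equal.
A step $\pm\bu_k$ between two such count vectors preserves $\beta_k$, and hence it
preserves $F$.
Start from $(p(1),p(2),p(K))=(n-2B,B,B)$, and repeat the whole sequence of steps
until it ends with $p(1)<B$.
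All counts stay non-negative and $p(2)\le2B\le\eta n$ throughout, so $F$ never
changes.
However, \eqref{eq:Rare} gives $F=1$ at the start and $F=K$ at the end, a
contradiction.
\end{proof}

\end{document}
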